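# On the exact sample size for sparse grid regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** The known error bounds for sparse grid least squares regression require a sample size which exceeds the number $N$ of grid points by a factor that is exponential in the dimension $m$. We determine the true exponential order for independent uniform samples, as $m\to\infty$ and the ratio $k/m$ of level and dimension tends to a finite limit. There are two sharp thresholds for approximating every square integrable function quasi-optimally: one for least squares and one for arbitrary estimators. We give univariate variational formulas for both and prove that the second is always strictly smaller. Thus least squares, with or without an $L_2$ penalty, needs exponentially more data than necessary.

For piecewise linear sparse grids with boundary points and fixed level, $N$ grows like $3^m$, the best estimator needs about $3.5^m$ samples, and least squares needs about $4.2^m$. If the limit of $k/m$ is large, least squares needs at least $1.8^mN$ samples, whereas $(1+\epsilon)^mN$ suffice for another linear estimator. The formulas and the strict gap also hold for polynomials whose total degree is proportional to $m$.

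## 1 Introduction

Sparse grid regression [10] recovers a function $g$ of $m$ variables from $n$ scattered evaluations by a least squares fit in a sparse grid space $V$ of dimension $N$. Its purpose is to make large $m$ accessible. It is therefore important to know how the required amount of data depends on $m$.

The standard analysis is due to Cohen, Davenport and Leviatan [7], see also [1, 6]. It shows that least squares is stable and quasi-optimal if $n/\log n$ exceeds a multiple of $\sup K$, where $K$ is the sum of the squares of an orthonormal basis of $V$. Bohn [4] carried this analysis over to piecewise linear sparse grids, and wavelets of higher order are treated in [16]. For fixed $m$, the resulting coupling is $n\gtrsim N\log N$. However, the condition in [4] contains the factor $(72/25)^m$, and it is suggested there that much less oversampling might suffice. Such a factor could come from the proof, from the least squares method, or from a lack of information in the data.

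We show that each of these causes contributes its own exponential factor. Let $m\to\infty$, let the level satisfy $k/m\to\gamma<\infty$, and write $n=e^{mR+o(m)}$. We identify four exponents

$$R_{\rm dim}(\gamma)<R_{\rm opt}(\gamma)<R_{\rm ls}(\gamma)<R_{\rm sup}(\gamma).$$

The outer two describe the growth of $N$ and of $\sup K$. Below $R_{\rm opt}$, no estimator is asymptotically better in the worst case than the zero function, even for exact values of functions exponentially close to $V$. Above $R_{\rm opt}$, a linear estimator attains the best approximation error up to a factor $1+o(1)$, a noise term of order $N/n$ and a doubly exponentially small remainder. Least squares becomes quasi-optimal only above $R_{\rm ls}$. Between $R_{\rm dim}$ and $R_{\rm ls}$, it amplifies the best approximation error of some function exponentially. For fixed level, the orders are as follows.

| grid points | best estimator | least squares | condition of [7] |
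|---|---|---|---|
| $3^m$ | $\approx3.5^m$ | $\approx4.2^m$ | $7^m$ |

Earlier lower bounds concern different questions. Chen and Price [5] show that the order $\sup K\cdot\log N$ is needed for the worst space with a given value of $\sup K$. The stability of univariate polynomial least squares is studied in [21]. Weinberger [19] determines thresholds for noisy regression in the worst subspace of low degree polynomials on the Boolean cube. If the sampling measure may be chosen, $O(N\log N)$ weighted samples suffice [8]. In regression, however, the measure is given.

Several of our tools have a history. Discarding the region where $K$ is large is an idea used by Hampton and Doostan [11]. The functional defining $R_{\rm opt}$ is the mutual information of a quantum measurement, and our upper bound for arbitrary estimators is an analogue of the measurement compression theorems in [3, 20]. Its tensorization step is King's argument [12]. The matching lower bound is a dimension count in the spirit of Landau [14]. The main new step is the lower bound for least squares, which applies also where accurate recovery is possible.

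Sections 2 and 3 fix the regression problem and the spaces. Section 4 establishes the two thresholds and separates them. In section 5, we evaluate them for sparse grids of small and of large level. Section 6 collects the remaining questions.

## 2 Least-squares regression

All integrals are taken with respect to the Lebesgue measure on $[0,1]$ or $[0,1]^m$. We write $\|\cdot\|$ for the $L_2$ norm and $|\cdot|$ for the Euclidean norm. For $g\in L_2([0,1]^m)$, the data are i.i.d. pairs $(\mathbf t_i,y_i)$, $i=1,\dots,n$, where $\mathbf t_i$ is uniform and

$$y_i=g(\mathbf t_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid\mathbf t_i]=0,\qquad\mathbb E[\varepsilon_i^2\mid\mathbf t_i]\le\sigma^2 .$$

The data are *exact* if $\sigma=0$. An *estimator* is a measurable map from the data to $L_2$. We set $\langle f,h\rangle_n=\frac1n\sum_if(\mathbf t_i)h(\mathbf t_i)$ and denote the associated seminorm by $\|\cdot\|_n$.

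Let $V$ be a space of continuous functions which contains the constants, with orthonormal basis $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_N)^T$ and orthogonal projector $P$. We define

$$K(\mathbf s,\mathbf t)=\boldsymbol\varphi(\mathbf s)^T\boldsymbol\varphi(\mathbf t),\qquad K(\mathbf t)=K(\mathbf t,\mathbf t),\qquad d(g)=\|g-Pg\|.$$

The least squares problem with penalty parameter $\lambda\ge0$ is

$$\min_{f\in V}\ \frac1n\sum_{i=1}^n(f(\mathbf t_i)-y_i)^2+\lambda\|f\|^2. \tag{1}$$

The problem of [4] is the case $\lambda=0$. We study the minimizers themselves, without a subsequent truncation of their values.

## 3 Hierarchical spaces and sparse grids

Let $L_2([0,1])=\bigoplus_{l\ge0}U_l$ be an orthogonal decomposition into nonzero, finite-dimensional spaces of real continuous functions, with $1\in U_0$. Let $Q_l$ be the projector onto $U_l$, and let $q_l$ be the sum of the squares of an orthonormal basis of $U_l$. We put

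$$S_l=U_0\oplus\dots\oplus U_l,\qquad P_l=Q_0+\dots+Q_l,\qquad s_l=q_0+\dots+q_l,$$

so that $s_l(t)=\max\{f(t)^2: f\in S_l,\ \|f\|=1\}$. The level operator and the generating function of the hierarchy are

$$H=\sum_l lQ_l,\qquad \kappa_\beta=\sum_le^{-\beta l}q_l=(1-e^{-\beta})\sum_le^{-\beta l}s_l\ \ge1 .$$

We call the hierarchy *admissible* if there is a $\beta_0\ge0$ with the following properties.

* **(A1)** The series for $\kappa_\beta$ converges uniformly for each $\beta>\beta_0$, and $\min\kappa_\beta\to\infty$ as $\beta\downarrow\beta_0$.
* **(A2)** $\kappa_\beta(t)<\kappa_\beta(0)$ for all $0<t<1$ and $\beta>\beta_0$.

Our search spaces are

$$V=V_{m,k}=\bigoplus_{l_1+\dots+l_m\le k}U_{l_1}\otimes\dots\otimes U_{l_m}.$$

In the *spline hierarchy*, $S_l$ consists of the continuous piecewise linear functions with mesh width $h_l=2^{-l-1}$. For $l\ge1$, $U_l$ is then a prewavelet space, and $V_{m,k}$ is exactly the sparse grid space $\mathcal V^{\rm sparse}_{k+1}$ of [4]. In the *Legendre hierarchy*, $S_l$ consists of the polynomials of degree at most $l$, and $V_{m,k}$ is the space of total degree $k$.

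**Lemma 1.** *Both hierarchies are admissible. For splines, $\beta_0=\log2$ and*

$$\tfrac35\le h_ls_l\le4,\qquad h_ls_l(t)\ge3(1-t/h_l)^2\quad\text{for }0\le t\le h_l. \tag{2}$$

*Proof.* The lower bounds follow by testing with the sum of two adjacent hat functions and with the boundary hat. A linear function with end values $a,b$ on a cell has squared norm $h_l(a^2+ab+b^2)/3\ge h_la^2/4$ there. Hence $h_ls_l\le2$ at interior nodes, while $3\le h_ls_l(0)=h_ls_l(1)\le4$. Since $s_l$ is convex on every cell, we obtain (2), (A1) and (A2).

For Legendre polynomials, $q_l\le q_l(0)=2l+1$, with strict inequality in $(0,1)$ if $l\ge1$. Moreover, $s_l\to\infty$ pointwise by the Weierstrass theorem, and hence uniformly by Dini's theorem. Thus we can take $\beta_0=0$. □

## 4 Error analysis

From now on, we consider the limit

$$m\to\infty,\qquad k/m\to\gamma,\qquad m^{-1}\log n\to R. \tag{3}$$

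**We assume that either $0<\gamma<\infty$ and the hierarchy is admissible, or $\gamma=0$ and it is the spline hierarchy.** Positive constants $c,C$ may change from line to line and do not depend on $m$. Asymptotic estimates are meant for all sufficiently large $m$. We use the following published results.

**Theorem 1 (Known tools).**

1. *(Tropp [18]) Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, with $\mathbb EG\succeq\frac34$. Then $G\succeq\frac12$ with probability at least $1-Ne^{-1/(24b)}$.*
2. *(Lieb–Thirring, see [2]) If $D\succeq0$ is bounded, $C$ has finite rank and $r\ge1$, then $\operatorname{tr}(CDC^*)^r\le\operatorname{tr}((C^*C)^rD^r)$.*
3. *(Lindblad [15]) For a finite orthonormal system $\mathbf x$ and matrices $A\succ0$, $\omega\succeq0$ with $\operatorname{tr}\omega=1$,*
$$\int\mathbf x^T\omega\mathbf x\,\log\frac{\mathbf x^T\omega\mathbf x}{\mathbf x^TA\mathbf x}\le\operatorname{tr}\omega(\log\omega-\log A).$$
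4. *(Fan [9]) Let $X,X'$ be convex and $X$ compact. If $F$ is convex and lower semicontinuous on $X$ and concave on $X'$, then $\min_X\sup_{X'}F=\sup_{X'}\min_XF$.*

### 4.1 Four exponents

A *state* is a real positive semidefinite operator $\omega$ of trace one on some $S_L$. In terms of its eigenvalues $\omega_j$ and orthonormal eigenfunctions $e_j$, we define its density, mean level and information by

$$p_\omega=\sum_j\omega_je_j^2,\qquad E(\omega)=\operatorname{tr}\omega H,\qquad I(\omega)=\int p_\omega\log p_\omega-\sum_j\omega_j\log\omega_j .$$

We use the notation $p_A$ also if $A$ does not have trace one. For a non-orthonormal system with $\sum_j\|\nu_j\|^2=1$, the state $\sum_j\nu_j\otimes\nu_j$ has density $\sum_j\nu_j^2$, and its nonzero eigenvalues are those of the mass matrix. Thus $e^{I}$ is a geometric mean version of the quotient of $\sup\sum_j\nu_j^2$ and the smallest mass eigenvalue, which governs the estimates of [4].

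Let $\Lambda_\beta(\gamma)=\sup_{E(\omega)\le\gamma}\int p_\omega\log\kappa_\beta$. With all infima taken over $\beta>\beta_0$, we set

$$\begin{aligned}
R_{\rm dim}(\gamma)&=\inf_\beta\Big(\beta\gamma+\log\int\kappa_\beta\Big),&\qquad R_{\rm opt}(\gamma)&=\sup_{E(\omega)\le\gamma}I(\omega),\\
R_{\rm ls}(\gamma)&=\inf_\beta\big(\beta\gamma+\Lambda_\beta(\gamma)\big),& R_{\rm sup}(\gamma)&=\inf_\beta\big(\beta\gamma+\log\kappa_\beta(0)\big).
\end{aligned}$$

States of bounded mean level form a relatively compact set in trace norm, because $\operatorname{tr}\omega(1-P_L)\le E(\omega)/L$. Convergence in trace norm implies $L_1$ convergence of the densities.

**Lemma 2.** *The functional $I$ is concave and*

$$0\le I(\omega)\le\beta E(\omega)+\int p_\omega\log\kappa_\beta\qquad(\beta>\beta_0). \tag{4}$$

*Each of the functions $R_{\rm opt}$ and $\Lambda_\beta$ has affine majorants $x\mapsto a+bx$ on $[0,\infty)$, with $b\ge0$, which come arbitrarily close to it at $x=\gamma$. For $\gamma>0$, equality at $\gamma$ can be achieved.*

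*Proof.* Both terms in the definition of $I$ are nonnegative. By theorem 1.3,

$$I(\omega)\le\int p_\omega\log p_A-\operatorname{tr}\omega\log A \tag{5}$$

for all $A\succ0$ on $S_L$, with equality in the limit $A=\omega+\epsilon$, $\epsilon\downarrow0$. So $I$ is an infimum of linear functionals, and $A=e^{-\beta H}$ gives (4).

It follows that $R_{\rm opt}$ and $\Lambda_\beta$ are finite, concave and nondecreasing. It remains to prove their continuity at $0$. If $E(\omega^{(i)})\to0$, a subsequence converges to a state $\omega$ on $U_0$. This settles the case of $\Lambda_\beta$. Taking $A=\omega+\epsilon e^{-\beta H}$ in (5) gives

$$\limsup_i I(\omega^{(i)})\le\int p_\omega\log(p_\omega+\epsilon\kappa_\beta)-\operatorname{tr}\omega\log(\omega+\epsilon)$$

along that subsequence. The right-hand side tends to $I(\omega)$ as $\epsilon\downarrow0$. □

For a probability measure or density $\mu$ on $[0,1]$, define the concave functional

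$$Y(\mu)=\inf_\beta\Big(\beta\gamma+\int\log\kappa_\beta\,d\mu\Big).$$

For $\gamma=0$, it equals $\int\log q_0\,d\mu$. For $\gamma>0$, (A1) shows that the expression is strictly convex and coercive in $\beta$. Its unique minimizer lies in a compact interval $B\subset(\beta_0,\infty)$ independent of $\mu$, and we choose $B$ large enough to serve all parameters in $[\gamma/2,2\gamma]$. In particular, $Y$ is Lipschitz continuous on densities in $L_1$. Theorem 1.4 shows that

$$R_{\rm ls}(\gamma)=\sup_{E(\omega)\le\gamma}Y(p_\omega)\qquad(\gamma>0), \tag{6}$$

and that the infimum defining $R_{\rm ls}(\gamma)$ is then attained.

**Lemma 3.** *Let $\mu_{\mathbf t}$ be the empirical distribution of the coordinates of $\mathbf t$. Uniformly in $\mathbf t$,*

$$m^{-1}\log K(\mathbf t)=Y(\mu_{\mathbf t})+o(1).$$

*Moreover, $m^{-1}\log N\to R_{\rm dim}(\gamma)$ and $m^{-1}\log\sup K\to R_{\rm sup}(\gamma)$.*

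*Proof.* For every $\beta>\beta_0$,

$$K(\mathbf t)=\sum_{l_1+\dots+l_m\le k}\prod_jq_{l_j}(t_j)\le e^{\beta k}\prod_j\kappa_\beta(t_j). \tag{7}$$

If $\gamma=0$, we combine this with $K\ge\prod_jq_0(t_j)$ and the uniform convergence $\kappa_\beta\to q_0\ge1$ as $\beta\to\infty$.

If $\gamma>0$, let $\beta\in B$ minimize $\beta(k-m^{3/4})+\sum_j\log\kappa_\beta(t_j)$. Draw independent levels with $\mathbb P(l_j=l)=e^{-\beta l}q_l(t_j)/\kappa_\beta(t_j)$. Their sum has mean $k-m^{3/4}$ and, uniformly in $\mathbf t$, variance $O(m)$. By Chebyshev's inequality,

$$K(\mathbf t)\ge\tfrac12e^{\beta(k-2m^{3/4})}\prod_j\kappa_\beta(t_j).$$

This proves the first claim. The same argument with $\dim U_l$ in place of $q_l(t_j)$ treats $N$. The last claim follows from (A2). □

Suppose now that the coordinates of $\mathbf t$ are independent and that $\bar p$ is the average of their densities. We apply Hoeffding's inequality to $\log\kappa_\beta$ for $\beta$ in a finite net of $B$, or to $\log q_0$ if $\gamma=0$. For each $\tau>0$, this gives

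$$\mathbb P\big(|m^{-1}\log K(\mathbf t)-Y(\bar p)|>\tau\big)\le e^{-cm}, \tag{8}$$

uniformly in the densities.

### 4.2 The threshold for least squares

Data at points with $K\gg n$ can be fitted by spikes of negligible norm. Data at points with $K\ll n$ constrain the fit reliably. The next lemma quantifies how the second kind of data overrules the first.

**Lemma 4.** *Let $u\in V$, $\psi\in L_2$ and $0<\delta<1$. Put*

$$g=u\,1_{\{K\ge n\delta^{-4}\}},\qquad\psi_0=\psi\,1_{\{K\le n\delta^4\}}.$$

*For exact data from $g$, with probability at least $1-6\delta$, all minimizers $f$ of (1) for all $\lambda\ge0$ satisfy*

$$\|u-f\|\,\big(\|P\psi_0\|+\delta\|\psi\|\big)\ge\langle u,\psi_0\rangle-6\delta\|u\|\|\psi\| .$$

*Proof.* Consider the random elements

$$F=\sum_i\frac{g(\mathbf t_i)}{K(\mathbf t_i)}K(\mathbf t_i,\cdot),\qquad v=\frac1n\sum_i\psi_0(\mathbf t_i)K(\mathbf t_i,\cdot)$$

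of $V$. By independence,

$$\mathbb E\|F\|^2\le n\int g^2/K+n^2\|g/K\|^2\le2\delta^4\|u\|^2 .$$

The same bound holds for $\mathbb E\|F-g\|_n^2$, because $(F-g)(\mathbf t_i)$ is the value at $\mathbf t_i$ of the sum defining $F$ without its $i$-th term. Furthermore,

$$\mathbb E\|v-P\psi_0\|^2\le\frac1n\int\psi_0^2K\le\delta^4\|\psi\|^2,\qquad\mathbb E\|\psi_0\|_n^2\le\|\psi\|^2.$$

By Markov's inequality, with probability at least $1-6\delta$,

$$\|F\|,\ \|F-g\|_n\le\delta^{3/2}\|u\|,\qquad\|v-P\psi_0\|\le\delta^{3/2}\|\psi\|,\qquad\|\psi_0\|_n\le\delta^{-1/2}\|\psi\| .$$

In particular, $\|v\|\le2\|\psi\|$. Now compare $f$ with $F$ in (1). If $\lambda\le1$, we get $\|f-F\|_n\le3\delta^{3/2}\|u\|$, and hence

$$|\langle f,v\rangle|\le|\langle f-F,\psi_0\rangle_n|+\|F\|\|v\|\le5\delta\|u\|\|\psi\| .$$

If $\lambda\ge1$, we get $\|f\|\le\sqrt2\,\delta^{3/2}\|u\|$, which implies the same bound. Therefore $\langle u-f,v\rangle\ge\langle u,\psi_0\rangle-6\delta\|u\|\|\psi\|$. The Cauchy–Schwarz inequality completes the proof. □

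To apply the lemma, we need a function $u\in V$ which lives where $K\gg n$ and is detected by a function $\psi$ living where $K\ll n$. For $\gamma>0$, we obtain both from one orbit of the unitary group $e^{i\theta H}$. For a state $\omega$, let

$$p_\omega^\theta=\sum_j\omega_j|e^{i\theta H}e_j|^2 .$$

This density is linear in $\omega$, and it is even and $2\pi$-periodic in $\theta$. Its average over $\theta$ is the density of $\bar\omega=\sum_lQ_l\omega Q_l$. We call $\omega$ *stationary* if $\omega=\bar\omega$. In this case, $p_\omega^\theta$ does not depend on $\theta$.

**Lemma 5.** *Let $\gamma>0$ and $R_{\rm dim}(\gamma)\le R<R_{\rm ls}(\gamma)$. There are a state $\omega$ with $E(\omega)=\gamma$ and an angle $\theta_0$ such that $Y(p_\omega)>R>Y(p_\omega^{\theta_0})$.*

*Proof.* A mean level below $\gamma$ can be raised to $\gamma$ by mixing in an arbitrarily small multiple of a state on a single high level. By (6), there is thus a state $\omega^+$ with mean level $\gamma$ and $Y(p_{\omega^+})>R$. If $Y(p^\theta_{\omega^+})<R$ for some $\theta$, we are done. Otherwise, concavity and continuity give $Y(p_{\bar\omega^+})>R$, so we may assume that $\omega^+$ is stationary.

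Since $\kappa_\beta$ is not constant, Jensen's inequality gives $Y(1)<R_{\rm dim}(\gamma)\le R$. Raising the mean level of the projector onto the constants, we obtain a stationary state $\omega^-$ with mean level $\gamma$ and $Y(p_{\omega^-})<R$.

Choose $\omega^*$ on the open segment between $\omega^-$ and $\omega^+$ with $Y(p_{\omega^*})=R$, and let $\beta$ be the corresponding minimizer. Put

$$D(p)=\int(p-p_{\omega^*})\log\kappa_\beta .$$

Then $D(p_{\omega^+})\ge Y(p_{\omega^+})-R>0$, and consequently $D(p_{\omega^-})<0$. Since the minimizer in the compact interval $B$ is unique,

$$Y\big((1-\epsilon)p_{\omega^*}+\epsilon p\big)=R+\epsilon D(p)+o(\epsilon) \tag{9}$$

for every density $p$.

Multiplication by $\log\kappa_\beta$ does not leave $U_0$ invariant. Otherwise, all powers of this continuous function would lie in $U_0$, and it would be constant. Hence there are unit vectors $a\in U_0$ and $b\in U_l$, for some $l\ge1$, with $\int ab\log\kappa_\beta>0$. Mix the projector onto $(a+b)/\sqrt2$ with a stationary state to obtain mean level $\gamma$. Then mix the result with $\omega^+$ or $\omega^-$ to make the average of $D$ over its orbit vanish. The resulting state $\omega'$ satisfies $D(p^\theta_{\omega'})=c\cos(l\theta)$ with $c>0$. By (9), the state $\omega=(1-\epsilon)\omega^*+\epsilon\omega'$ and the angle $\theta_0=\pi/l$ have the required properties for small $\epsilon$. □

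**Theorem 2 (Threshold for least squares).** *In the limit (3), the following holds.*

1. *Let $R>R_{\rm ls}(\gamma)$. There is an event $\mathcal E$, depending only on the points and of probability at least $1-\exp(-e^{cm})$, on which $\|f\|^2\le2\|f\|_n^2$ for all $f\in V$. For every $g\in L_2$, the solution $\hat f$ of (1) with $\lambda=0$ satisfies*
$$\mathbb E\big[\|g-\hat f\|^21_{\mathcal E}\big]\le3d(g)^2+2\sigma^2N/n .$$
2. *Let $R_{\rm dim}(\gamma)\le R<R_{\rm ls}(\gamma)$. There are deterministic bounded functions $g=g_m$ with $\|g\|=1$ such that, for exact data and with probability at least $1-e^{-cm}$, all minimizers $\hat f$ of (1) for all $\lambda\ge0$ satisfy*
$$\|g-\hat f\|\ge e^{cm}\big(d(g)+e^{-m}\big).$$

*Proof. Part 1.* Fix $R'\in(R_{\rm ls}(\gamma),R)$ and put $T=e^{mR'}$. By lemma 2, there are $\beta$, $a$ and $b\ge0$ such that $a+(\beta+b)\gamma<R'$ and $\log\kappa_\beta\preceq a+bH$ as quadratic forms on every $S_L$. For $0<\alpha\le1$, it follows in the same sense that

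$$e^{-\alpha a}\kappa_\beta^\alpha\preceq1+\alpha bH+C\alpha^2\preceq e^{\alpha bH+C\alpha^2}.$$

We take the $m$-th tensor power and use (7). For $f\in V$ and a small fixed $\alpha$, this yields

$$\int_{\{K>T\}}f^2\le T^{-\alpha}e^{\alpha(\beta+b)k+m(\alpha a+C\alpha^2)}\|f\|^2\le\tfrac14\|f\|^2 .$$

Apply theorem 1.1 to the matrices $\frac1n(1_{\{K\le T\}}\boldsymbol\varphi\boldsymbol\varphi^T)(\mathbf t_i)$. With the stated probability, the full Gram matrix $G=\frac1n\sum_i\boldsymbol\varphi(\mathbf t_i)\boldsymbol\varphi(\mathbf t_i)^T$ satisfies $G\succeq\frac12$.

On this event, the fit of $g-Pg$ has squared norm at most $2\|g-Pg\|_n^2$. Given the points, the fit of the noise is centered and has mean squared norm at most $\sigma^2\operatorname{tr}(G^{-1})/n$. Adding $d(g)^2$ proves part 1.

*Part 2.* It suffices to find $u\in V$, $\psi\in L_2$ and an exponentially small $\delta$ such that, in the notation of lemma 4,

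$$\langle u,\psi\rangle\ge e^{-o(m)},\qquad\|P\psi\|\le e^{o(m)},\qquad\|u\|\le e^{m/2}, \tag{10}$$

$$\|u-g\|+\|u\|\|\psi-\psi_0\|+\delta\|u\|\|\psi\|\le e^{-cm}. \tag{11}$$

Indeed, (10) implies $\|u\|\ge e^{-o(m)}$, so $\|\psi-\psi_0\|$ and $\delta\|\psi\|$ are exponentially small. Lemma 4 then gives $\|g-\hat f\|\ge e^{-o(m)}$. On the other hand, $d(g)\le\|u-g\|\le e^{-cm}$ and $0<\|g\|\le e^{m/2}$. The assertion follows after normalizing $g$.

*Construction for $\gamma>0$.* Take $\omega$ and $\theta_0$ from lemma 5. Choose $m'<m$ such that $m-m'=o(m)$, but $m-m'$ grows faster than $\sqrt m+|k-\gamma m|$. Form a tensor product of $m'$ eigenfunctions of $\omega$ in which $e_j$ occurs $\omega_jm'+O(1)$ times.

The squared norms of its components of total level $s=0,1,\dots$ form the law of a sum of $m'$ independent bounded variables with mean $\gamma m'+O(1)$. Hence some level $k'=\gamma m'+O(\sqrt m)\le k$ carries squared norm at least $c/\sqrt m$. Append one unit factor from $U_{k-k'}$, and constant factors in the remaining variables. We obtain a real product function $\Phi$ whose components $\Phi_s$ of total level $s$ satisfy

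$$\sum_s\|\Phi_s\|^2=1,\qquad\|\Phi_k\|^2\ge c/\sqrt m .$$

The function $\Phi^\theta=\sum_se^{is\theta}\Phi_s$ is again a product. The average of the marginals of $|\Phi^\theta|^2$ tends to $p_\omega^\theta$ in $L_1$, uniformly in $\theta$.

Choose $\tau>0$ and symmetric open neighborhoods $J_+$ of $0$ and $J_-$ of $\pm\theta_0$ in the circle, such that $Y(p_\omega^\theta)\ge R+2\tau$ on $J_+$ and $Y(p_\omega^\theta)\le R-2\tau$ on $J_-$. Set $\delta^4=e^{-\tau m}$. By (8), there is a $c_1>0$ with

$$\|\Phi^\theta1_{\{K<n\delta^{-4}\}}\|\le e^{-c_1m}\ \ (\theta\in J_+),\qquad\|\Phi^\theta1_{\{K>n\delta^{4}\}}\|\le e^{-c_1m}\ \ (\theta\in J_-).$$

The compact sets $\{0\}\cup\{e^{i\theta}:\theta\notin J_\pm\}$ have connected complements in $\mathbb C$. Runge's theorem therefore provides polynomials $a_\pm$ with $a_\pm(0)=1$ and $|a_\pm(e^{i\theta})|\le e^{-1}$ for $\theta\notin J_\pm$. By symmetry, we may take their coefficients real. Fix $M\ge1$ with $|a_\pm|\le e^M$ on the unit circle. For positive integers $r_\pm$, put

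$$u=\frac1{2\pi}\int_{-\pi}^{\pi}a_+(e^{i\theta})^{r_+}e^{-ik\theta}\Phi^\theta\,d\theta,\qquad\psi=\frac1{2\pi}\int_{-\pi}^{\pi}a_-(e^{-i\theta})^{r_-}e^{-ik\theta}\Phi^\theta\,d\theta .$$

Then $u-\Phi_k$ is a real combination of the $\Phi_s$ with $s<k$, and $\psi-\Phi_k$ is a real combination of those with $s>k$. Consequently,

$$u\in V,\qquad P\psi=\Phi_k,\qquad\langle u,\psi\rangle=\|\Phi_k\|^2 .$$

We have $\|u\|\le e^{Mr_+}$ and $\|\psi\|\le e^{Mr_-}$. Splitting the integrals along $J_\pm$ gives

$$\|u-g\|\le e^{-r_+}+e^{Mr_+-c_1m},\qquad\|\psi-\psi_0\|\le e^{-r_-}+e^{Mr_--c_1m}.$$

The choice $r_+=\lceil\epsilon m\rceil$ and $r_-=\lceil2M\epsilon m\rceil$, with a sufficiently small fixed $\epsilon$, yields (10) and (11).

*Construction for $\gamma=0$.* Let $w=\log q_0$ and $\mathcal L=Q_0wQ_0$ on $U_0$. Then

$$\lambda_{\min}(\mathcal L)\le\int w\le R_{\rm dim}(0)\le R<R_{\rm ls}(0)=\lambda_{\max}(\mathcal L).$$

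Fix unit eigenfunctions for the two extreme eigenvalues. For either eigenpair $(e,\ell)$, the variance $\int e^2(w-\ell)^2$ is positive, because $q_0$ is a nonconstant quadratic on both halves of $[0,1]$. Let $v_0$ be the smaller variance. For a small $\eta>0$, set $\tau=\eta v_0/16$ and $\delta^4=e^{-\tau m}$.

Choose $(u_j,\ell_j)$, $j\le m$, among the two eigenpairs such that $\frac1m\sum_j\ell_j\to R+2\tau$. Define

$$u=\bigotimes_ju_j,\qquad\psi=\bigotimes_j\psi_j,\qquad\psi_j=u_j\big(1-\eta(w-\ell_j)\big).$$

We have $Q_0\psi_j=u_j$, so $\langle u,\psi\rangle=\|u\|=1$. For every $\beta>0$,

$$\|P\psi\|^2\le e^{\beta k}\prod_j\langle e^{-\beta H}\psi_j,\psi_j\rangle\le e^{\beta k}(1+Ce^{-\beta})^m .$$

As $k=o(m)$, this proves (10). By (8), $\|u-g\|$ is exponentially small. The same is true of $\delta\|\psi\|\le e^{-m(\eta v_0/64-C\eta^2)}$ for small $\eta$. Finally, Taylor expansion gives

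$$\int\psi_j^2e^{\eta(w-\ell_j)}\le1-\eta^2v_0/2+C\eta^3 .$$

By lemma 3, $K(\mathbf t)>n\delta^4$ implies $\sum_j(w(t_j)-\ell_j)\ge-4\tau m$. Hence $\|\psi-\psi_0\|^2\le e^{-m(\eta^2v_0/4-C\eta^3)}$, which proves (11). □

The restriction $R\ge R_{\rm dim}(\gamma)$ excludes only cases with $n<N$. Theorems 3 to 5 below show that every estimator fails there.

### 4.3 The threshold for arbitrary estimators

Least squares tests the residual against $V$ itself. We now test it against nearby functions with a smaller sum of squares. For a bounded vector-valued function $\mathbf x$ and $r\ge2$, let

$$F_r(\mathbf x)=\sup\Big\{\operatorname{tr}\Big(\int p^{1/r}\mathbf x\mathbf x^T\Big)^r:\ p\ge0\text{ bounded},\ \int p\le1\Big\}.$$

**Lemma 6.** *Let $T\ge1$ and $\epsilon^2:=(F_r(\boldsymbol\varphi)/T)^{1/r}\le\frac14$. There is an estimator $\hat f\in V$, linear in $y_1,\dots,y_n$, such that for all $g\in L_2$*

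$$\mathbb E\|g-\hat f\|^2\le\Big(1+8\epsilon^2+\frac{64T}n\Big)d(g)^2+\frac{64\sigma^2N}n+4e^{-n/(4T)}\|g\|^2 .$$

*Proof.* Consider

$$\int(\boldsymbol\chi-\boldsymbol\varphi)^TA(\boldsymbol\chi-\boldsymbol\varphi)+\frac1T\int p|\boldsymbol\chi|^2,$$

where $A\succeq0$ has trace one, $p$ is a bounded density, and $\boldsymbol\chi$ ranges over the weakly compact convex set $\{|\boldsymbol\chi|\le|\boldsymbol\varphi|\}$ in $L_2^N$. Given $(A,p)$, rotate coordinates such that $A=\operatorname{diag}(a_j)$, and choose $\chi_j=\varphi_j1_{\{p\le Ta_j\}}$. By Hölder's inequality for traces, the value is

$$\sum_j\int\varphi_j^2\min(a_j,p/T)\le T^{-1/r}\operatorname{tr}\Big(A^{1-1/r}\int p^{1/r}\boldsymbol\varphi\boldsymbol\varphi^T\Big)\le\epsilon^2 .$$

By theorem 1.4, one $\boldsymbol\chi$ achieves this bound for all $(A,p)$. It satisfies $|\boldsymbol\chi|^2\le\epsilon^2T$ and $|\int(\boldsymbol\chi-\boldsymbol\varphi)h|\le\epsilon\|h\|$ for all $h\in L_2$. Multiply it by $(\int\boldsymbol\chi\boldsymbol\varphi^T)^{-1}$, a matrix of norm at most $2$. The new $\boldsymbol\chi$ satisfies

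$$\int\boldsymbol\chi\boldsymbol\varphi^T=\mathrm{Id},\qquad|\boldsymbol\chi|^2\le T,\qquad\int|\boldsymbol\chi|^2\le4N,\qquad\Big|\int\boldsymbol\chi h\Big|\le2\epsilon\|h\|\ \ (h\perp V).$$

For $f^*=\boldsymbol\varphi^T\int\boldsymbol\chi g$, we obtain $\int\boldsymbol\chi(g-f^*)=0$ and $\|f^*-Pg\|\le2\epsilon d(g)$. Hence $\|g-f^*\|^2\le2d(g)^2$ and $\|f^*\|^2\le2\|g\|^2$.

We approximate $f^*$ by repeated Monte Carlo corrections, cf. [13], with a step size rule of the type used in [17]. Let $n_1=\lceil n/2\rceil$, $f_0=0$ and

$$f_i=f_{i-1}+\eta_i\big(y_i-f_{i-1}(\mathbf t_i)\big)\boldsymbol\chi(\mathbf t_i)^T\boldsymbol\varphi,\qquad\eta_i=\frac2{4T+(i-1-n_1)_+}.$$

The conditional mean of the increment is $\eta_i(f^*-f_{i-1})$. With $x_i=\mathbb E\|f_i-f^*\|^2$ and $b=4Td(g)^2+4\sigma^2N$, it follows that

$$x_i\le(1-2\eta_i+2T\eta_i^2)x_{i-1}+\eta_i^2b\le(1-\eta_i)x_{i-1}+\eta_i^2b .$$

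Thus $x_{n_1}\le e^{-n/(4T)}x_0+b/(2T)$. Induction gives $x_{n_1+j}\le e^{-n/(4T)}x_0+4b/(4T+j)$, so $x_n\le e^{-n/(4T)}x_0+8b/n$. For $\hat f=f_n$, the claim follows from $\mathbb E\|g-\hat f\|^2\le d(g)^2+2\|Pg-f^*\|^2+2x_n$. □

Next, we reduce $F_r(\boldsymbol\varphi)$ to one variable. Let $\mathbf x_k$ list orthonormal bases of $U_0,\dots,U_k$, with the functions of level $l$ multiplied by $e^{-\beta l/(2r)}$. Put $F_{r,\beta}=\sup_kF_r(\mathbf x_k)$.

**Lemma 7.** *For $V=V_{m,k}$, we have $F_r(\boldsymbol\varphi)\le e^{\beta k}F_{r,\beta}^{\,m}$.*

*Proof.* We first show $F_r(\mathbf x\otimes\mathbf y)\le F_r(\mathbf x)F_r(\mathbf y)$, following [12]. Given $p(s,t)$, let

$$A(s)=\int p(s,t)^{1/r}\mathbf y(t)\mathbf y(t)^Tdt,\qquad a(s)=(\operatorname{tr}A(s)^r)^{1/r}.$$

Then $\int a^r\le F_r(\mathbf y)$. Let $Zh=\int\sqrt a\,\mathbf xh$, and let $D$ be multiplication by $A/a$, with $0/0=0$. We have $\int\mathbf x\mathbf x^T\otimes A=(Z\otimes\mathrm{Id})D(Z\otimes\mathrm{Id})^*$. Since $\operatorname{tr}(A/a)^r\le1$ pointwise, theorem 1.2 gives

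$$\operatorname{tr}\Big(\int\mathbf x\mathbf x^T\otimes A\Big)^r\le\operatorname{tr}\big(((Z^*Z)^r\otimes\mathrm{Id})D^r\big)\le\operatorname{tr}(ZZ^*)^r\le F_r(\mathbf x)\int a^r .$$

This proves submultiplicativity. Now $\boldsymbol\varphi$ arises from $\mathbf x_k^{\otimes m}$ by deleting some entries and multiplying the others by numbers at most $e^{\beta k/(2r)}$. The assertion follows. □

**Lemma 8.** *For $\beta>\beta_0$,*

$$\limsup_{r\to\infty}\log F_{r,\beta}\le\sup_\omega\big(I(\omega)-\beta E(\omega)\big).$$

*Proof.* The difficulty is to obtain bounds which are uniform in $k$ and $p$. All constants in this proof are independent of $k$, $p$ and $r$. We write $\alpha=1/r$, and $[w]$ denotes the compression to $S_k$ of multiplication by $w$.

Fix $0<\delta<1$ and $\beta'\in(\beta_0,\beta)$, and put $\zeta=\beta'/\beta$. Replacing $p$ by $p+\delta$, we may assume that $p\ge\delta$ and $\int p\le1+\delta$. Let $\mu_1^\alpha\ge\mu_2^\alpha\ge\dots$ be the eigenvalues of

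$$e^{-\alpha\beta H/2}[p^\alpha]e^{-\alpha\beta H/2}.$$

We have to bound $\sum_j\mu_j$. Theorem 1.2 with exponent $\zeta r\ge1$ yields

$$\sum_j\mu_j^\zeta\le\int p^\zeta\kappa_{\beta'}\le C_1:=2\kappa_{\beta'}(0).$$

So the terms $\mu_j<\delta$ contribute at most $C_1\delta^{1-\zeta}$.

For each remaining $j$, put $w=p/\mu_j$. This function is bounded below by $\delta C_1^{-1/\zeta}$. The pointwise inequality $f^2\le\kappa_{\beta'}\langle e^{\beta'H}f,f\rangle$ shows that $[w]\preceq C_2e^{\beta'H}$ with $C_2=C_1/\delta$. Let $\Upsilon(x)=(e^{\alpha x}-1-\alpha x)/\alpha$. We claim that, for small $\alpha$,

$$[\Upsilon(\log w)]\preceq\Upsilon(\beta H)+C\alpha . \tag{12}$$

The function $\Upsilon_+(x)=\Upsilon(\max(x,0))$ is convex, and $\Upsilon(\log w)\le\Upsilon_+(\log w)+C\alpha$. Let $\xi$ be the symmetric random variable with $\mathbb P(\xi>y)=1/(1+e^y)$. By Jensen's inequality,

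$$\Upsilon_+(\log x)\le\Theta(x):=\mathbb E\Upsilon_+(\log x+\xi)=\int_0^\infty\Upsilon'(y)\Big(1-\frac{e^y}{x+e^y}\Big)dy .$$

Since $[(w+e^y)^{-1}]\succeq([w]+e^y)^{-1}\succeq(C_2e^{\beta'H}+e^y)^{-1}$, we obtain $[\Theta(w)]\preceq\Theta(C_2e^{\beta'H})$. Finally, convexity gives for all $l\ge0$

$$\Theta(C_2e^{\beta'l})\le\zeta\Upsilon(\beta l)+(1-\zeta)\,\mathbb E\Upsilon_+\Big(\frac{\log C_2+\xi}{1-\zeta}\Big)\le\Upsilon(\beta l)+C\alpha,$$

where we used $\Upsilon(x)\le\alpha x^2e^{\alpha|x|}$ and $\alpha\le(1-\zeta)/2$. This proves (12), which can be rewritten as

$$\alpha^{-1}\big([w^\alpha]-e^{\alpha\beta H}\big)\preceq[\log p]-\beta H-\log\mu_j+C\alpha .$$

By the definition of $\mu_j$, the left-hand side is nonnegative on a subspace of dimension $j$. Thus the $j$-th largest eigenvalue of $[\log p]-\beta H$ is at least $\log\mu_j-C\alpha$, and

$$\sum_j\mu_j\le e^{C\alpha}\operatorname{tr}e^{[\log p]-\beta H}+C_1\delta^{1-\zeta}.$$

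Let $\omega$ be the state proportional to the exponential on the right. By Jensen's inequality,

$$\log\operatorname{tr}e^{[\log p]-\beta H}=\int p_\omega\log p-\beta E(\omega)-\operatorname{tr}\omega\log\omega\le I(\omega)-\beta E(\omega)+\log(1+\delta).$$

We conclude by letting first $\alpha$ and then $\delta$ tend to zero. □

**Theorem 3 (Threshold for arbitrary estimators).** *In the limit (3), the following holds.*

1. *Let $R>R_{\rm opt}(\gamma)$. There is an estimator $\hat f\in V$, linear in the observed values, such that for all $g\in L_2$*
$$\mathbb E\|g-\hat f\|^2\le(1+e^{-cm})\,d(g)^2+64\sigma^2N/n+\exp(-e^{cm})\|g\|^2 .$$
2. *Let $R<R_{\rm opt}(\gamma)$. There is a $c>0$ such that, for exact data,*
$$\inf_{\hat f}\ \sup\big\{\mathbb E\|g-\hat f\|^2:\ \|g\|\le1,\ d(g)\le e^{-cm}\big\}\longrightarrow1,$$
*where the infimum is taken over all estimators.*

*Proof. Part 1.* Lemma 2 provides $a$ and $\beta\ge0$ with $a+\beta\gamma<R$ and $I(\omega)\le a+\beta E(\omega)$ for all states. For the state proportional to $e^{-\beta H}P_L$, this implies $\sum_{l\le L}e^{-\beta l}\dim U_l\le e^a$. As $L$ is arbitrary, (A1) forces $\beta>\beta_0$. By lemmas 7 and 8, there are a fixed $r$ and an $R''<R$ with $F_r(\boldsymbol\varphi)\le e^{mR''}$. We apply lemma 6 with $T=e^{mR'}$, where $\max(R'',0)<R'<R$.

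*Part 2.* By concavity, we can choose a state $\omega$ of rank at least two with $I(\omega)>R$, such that $E(\omega)<\gamma$ if $\gamma>0$ and $E(\omega)=0$ otherwise. Put

$$a=-\operatorname{tr}\omega\log\omega,\qquad b=\int p_\omega\log p_\omega,\qquad3\tau=a+b-R .$$

Let $(\omega_{\mathbf j},e_{\mathbf j})$ be the eigenpairs of $\omega^{\otimes m}$, and define

$$\mathcal J=\{\mathbf j:\omega_{\mathbf j}\le e^{-m(a-\tau)}\},\qquad\Omega_0=\{p_\omega^{\otimes m}\ge e^{m(b-\tau)}\}.$$

The volume of $\Omega_0$ is at most $e^{-m(b-\tau)}$. With independent standard normal variables $\xi_{\mathbf j}$, let

$$h=\sum_{\mathbf j\in\mathcal J}\sqrt{\omega_{\mathbf j}}\,\xi_{\mathbf j}e_{\mathbf j},\qquad g=h\,1_{\Omega_0}.$$

Let $l_1,\dots,l_m$ be independent with $\mathbb P(l_j=l)=\operatorname{tr}\omega Q_l$. Scalar Chernoff bounds show that the three quantities

$$\sum_{\mathbf j\notin\mathcal J}\omega_{\mathbf j},\qquad\mathbb E\|h-g\|^2\le\int_{\Omega_0^c}p_\omega^{\otimes m},\qquad\mathbb E\,d(h)^2\le\mathbb P(l_1+\dots+l_m>k)$$

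are exponentially small. So is the variance of $\|h\|^2$, which is at most $2\max_{\mathbf j}\omega_{\mathbf j}$.

Given the points, the data consist of $n_0$ linear functionals of the Gaussian vector $\xi$, where $n_0$ is the number of points in $\Omega_0$. The conditional covariance of $\xi$ is therefore the identity minus a projector of rank at most $n_0$. Every estimator consequently satisfies

$$\mathbb E\|h-\hat f\|^2\ge\sum_{\mathbf j\in\mathcal J}\omega_{\mathbf j}-e^{-m(a-\tau)}\,\mathbb En_0\ge1-o(1),$$

and hence also $\mathbb E\|g-\hat f\|^2\ge1-o(1)$.

The same lower bound applies to the estimation of $(1-1/m)g$. For small $c$, this function belongs to the class in the theorem with probability $1-o(1)$. Projecting $\hat f$ onto the unit ball does not increase its error on that class. After this projection, the exceptional event contributes $o(1)$ to the mean squared error, since $\mathbb E\|h\|^4\le3$. This proves the lower bound. The zero estimator gives the upper bound. □

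### 4.4 Separation of the thresholds

It remains to show that there is room between the two thresholds. The reason is that the states which are extremal for $R_{\rm ls}$ concentrate on a finite-dimensional space, and the information of such states can be increased.

**Theorem 4 (Strict ordering).** *For every admissible hierarchy and every $\gamma>0$,*

$$R_{\rm dim}(\gamma)<R_{\rm opt}(\gamma)<R_{\rm ls}(\gamma)<R_{\rm sup}(\gamma).$$

*Proof.* Let $\beta$ attain $R_{\rm dim}(\gamma)$. The normalized operator $e^{-\beta H}$ then has mean level $\gamma$, and its normalized truncations have mean level at most $\gamma$. Their information tends to $R_{\rm dim}(\gamma)+\int p\log p$, where $p=\kappa_\beta/\int\kappa_\beta$. As $p$ is not constant, the first inequality follows.

Compactness and (A2) give $\Lambda_\beta(\gamma)<\log\kappa_\beta(0)$ for each $\beta$. Choosing the $\beta$ which attains $R_{\rm sup}(\gamma)$ proves the last inequality.

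Now let $\beta$ attain $R_{\rm ls}=R_{\rm ls}(\gamma)$. By (4), $R_{\rm opt}(\gamma)\le R_{\rm ls}$. Suppose that there are states with $E(\omega^{(i)})\le\gamma$ and $I(\omega^{(i)})\to R_{\rm ls}$. Passing to a subsequence, we may assume that they converge to an operator $\omega^{(\infty)}$ in trace norm, and that their densities $p_i$ converge to $p_\infty$ in $L_1$ and almost everywhere. By (4), $\int p_i\log\kappa_\beta\to\Lambda_\beta(\gamma)$.

Take an affine majorant $a+bx$ which touches $\Lambda_\beta$ at $\gamma$. The self-adjoint operator $Z=a+bH-\log\kappa_\beta$ is nonnegative, and $\operatorname{tr}\omega^{(i)}Z\to0$. Therefore, the range of $\omega^{(\infty)}$ lies in $\ker Z$. This kernel is finite-dimensional: for $b>0$, $Z$ has compact resolvent, and for $b=0$, the kernel is trivial by (A2).

Fix $\delta>0$ such that $\{p_\infty\ge\delta\}$ has positive measure. This set supports a unit vector orthogonal to $\ker Z$. The elements of $\bigcup_LS_L$ which are orthogonal to $\ker Z$ are dense in $(\ker Z)^\perp$. Hence some $S_L$ contains a function $w$ with

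$$\|w\|=1,\qquad\omega^{(\infty)}w=0,\qquad\int_{\{p_\infty<\delta\}}w^2\le\tfrac12 .$$

For $0<\epsilon<\frac12$, consider the state $\omega'=(1-\epsilon)\omega^{(i)}+\epsilon\,w\otimes w$ with density $p'$. The nonnegativity of relative entropy and Jensen's inequality give

$$-\operatorname{tr}\omega'\log\omega'\ge-(1-\epsilon)\operatorname{tr}\omega^{(i)}\log\omega^{(i)}-\epsilon\log\langle\omega'w,w\rangle,$$

where $\langle\omega'w,w\rangle\to\epsilon$ as $i\to\infty$. Since $p'\ge(1-\epsilon)p_i$, we also have

$$\int p'\log p'\ge(1-\epsilon)\int p_i\log p_i-\epsilon+\epsilon\int w^2\log p' .$$

By Fatou's lemma and the choice of $w$, the lower limit of the last integral is at least $-\frac12\log(1/\epsilon)-C$, with $C$ independent of $\epsilon$. Altogether,

$$\liminf_iI(\omega')\ge(1-\epsilon)R_{\rm ls}+\tfrac\epsilon2\log(1/\epsilon)-C\epsilon .$$

However, (4) gives $I(\omega')\le(1-\epsilon)R_{\rm ls}+C\epsilon$. This is a contradiction for small $\epsilon$. □

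Let $R_{\rm opt}(\gamma)<R<R_{\rm ls}(\gamma)$, and let $g$ be the function from theorem 2.2. With probability tending to one, the estimator of theorem 3.1 is exponentially more accurate than every solution of (1) computed from the same exact data.

## 5 Application to sparse grids

We now evaluate the exponents of the spline hierarchy at both ends of the range of $\gamma$. The first part covers all fixed levels and supplies the strict ordering for $\gamma=0$.

**Theorem 5 (Small and large levels).** *For the spline hierarchy, the following holds.*

1. $e^{R_{\rm dim}(0)}=3$, $\quad3.50<e^{R_{\rm opt}(0)}<3.55$, $\quad4.22<e^{R_{\rm ls}(0)}<4.23$, $\quad e^{R_{\rm sup}(0)}=7$.
2. *As $\gamma\to\infty$, we have $R_{\rm opt}(\gamma)-R_{\rm dim}(\gamma)\to0$, whereas $R_{\rm ls}(\gamma)-R_{\rm dim}(\gamma)>\log1.8$ for all sufficiently large $\gamma$.*

*Proof. Part 1.* With $s=|2t-1|$, the functions $1$, $\sqrt3(2s-1)$ and $\sqrt3(2t-1)$ form an orthonormal basis of $U_0$. Thus $q_0=15s^2-12s+4$, which has integral $3$ and maximum $7$.

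The entries of the two matrices below are elementary integrals of a polynomial in $s$ times the logarithm of a quadratic. We state them with an error below $10^{-4}$. First,

$$Q_0(\log q_0)Q_0\approx\begin{pmatrix}1.0013&0.2393\\0.2393&1.3111\end{pmatrix}\oplus(1.2860).$$

Its largest eigenvalue, which is $R_{\rm ls}(0)$, lies in $(1.440,1.442)$. Second, for

$$\log A=\begin{pmatrix}-0.13&0.68\\0.68&0.13\end{pmatrix}\oplus(0.52),$$

we find

$$Q_0(\log p_A)Q_0-\log A\approx\begin{pmatrix}1.2595&0.0017\\0.0017&1.2559\end{pmatrix}\oplus(1.2640).$$

By (5), $R_{\rm opt}(0)$ is at most the largest eigenvalue of this matrix. Since (5) is an equality for $\omega=A/\operatorname{tr}A$, it is at least the smallest one. Hence $1.254<R_{\rm opt}(0)<1.265$.

*Part 2.* Write $\beta=\log2+\eta$. Then $Z_\beta:=\int\kappa_\beta=2+(1-e^{-\eta})^{-1}$. The minimizer for $R_{\rm dim}$ satisfies $\eta\sim1/\gamma$, and

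$$R_{\rm dim}(\gamma)=\gamma\log2+\log\gamma+1+o(1)\qquad(\gamma\to\infty). \tag{13}$$

Lemmas 6 and 7 with $r=2$, together with theorem 3.2, imply $R_{\rm opt}(\gamma)\le\beta\gamma+\log F_{2,\beta}$. For the first claim, it therefore suffices to show that $F_{2,\beta}\le(1+o(1))Z_\beta$ as $\eta\downarrow0$.

Put $z=e^{-\beta/2}$. Summation by parts bounds $F_{2,\beta}$ by the supremum of

$$(1-z)^2\sum_{l,l'\ge0}z^{l+l'}\|P_lfP_{l'}\|_{\rm HS}^2 \tag{14}$$

over bounded functions $f$ with $\|f\|\le1$, acting by multiplication. For $f=1$, the squared Hilbert–Schmidt norms are $d_{\min(l,l')}$, where $d_l=\dim S_l$, and (14) equals $Z_\beta$.

Let $\Pi_l$ be the projector onto the discontinuous piecewise quadratics with mesh width $h_l$, with $\Pi_l=0$ for $l<0$. For $l\le l'$, products of functions from $S_l$ and $S_{l'}$ lie in the range of $\Pi_{l'}$. Hence

$$\|P_lfP_{l'}\|_{\rm HS}^2\le\int(\Pi_{l'}f)^2s_l .$$

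Split $\Pi_{l'}f=f_0+f_1$ with $f_0=\Pi_{l-2L}f$. If $l\ge2L$, then on each cell $J$ of width $h_{l-L}$ we have $\int_Js_l\le\dim S_l|_J=2^L+1$. Moreover, the upper Riemann sums of the square of a normalized quadratic converge uniformly. Given $\epsilon>0$, we can thus fix $L$ such that

$$\int f_0^2s_l\le(1+\epsilon)d_l\qquad\text{for all }l.$$

By (2), $\int f_1^2s_l\le4d_l\|f_1\|^2$. With $l'=l+j$, this yields

$$\|P_lfP_{l'}\|_{\rm HS}^2\le(1+\epsilon)^2d_l+C_\epsilon d_l\|(\Pi_{l+j}-\Pi_{l-2L})f\|^2 .$$

Orthogonality gives $\sum_l\|(\Pi_{l+j}-\Pi_{l-2L})f\|^2\le j+2L$. Since $z^{2l}d_l\le3$ and $z^j\le2^{-j/2}$, the expression (14) is at most $(1+\epsilon)^2Z_\beta+C'_\epsilon$. As $Z_\beta\to\infty$, the first claim follows.

For the second claim, take the projector onto the boundary hat of $S_L$ with $L=\lfloor\gamma\rfloor$. Its mean level is at most $\gamma$. On its support, (2) gives

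$$\kappa_\beta\ge\sum_le^{-\eta l}h_ls_l\ge3\sum_{l\le L}e^{-\eta l}+\frac35\sum_{l>L}e^{-\eta l}-12\ge\frac{3-2.4e^{-\eta\gamma}}\eta-12 .$$

Let $x=\eta\gamma$. If $x\ge\log(5\gamma)$, then $e^x\kappa_\beta\ge5\gamma$. Otherwise, uniformly in $x$,

$$e^x\kappa_\beta\ge(1-o(1))\,\gamma\,\frac{3e^x-2.4}x\ge(1-o(1))\,\gamma\Big(\frac{0.6}x+3+1.5x\Big)\ge(1-o(1))\,4.897\,\gamma .$$

Hence $R_{\rm ls}(\gamma)\ge\gamma\log2+\log(4.897\gamma)-o(1)$. As $4.897>1.8e$, comparison with (13) finishes the proof. □

## 6 Conclusion

We have determined the exact exponential order of the sample size for sparse grid regression with uniform random data when $m\to\infty$ and $k/m$ has a finite limit. The usual condition based on $\sup K$ is exponentially too strong. Nevertheless, the factor $(72/25)^m$ in the analysis of least squares cannot be replaced by a subexponential one. Least squares is itself exponentially suboptimal for every limit of $k/m$. If this limit is large, almost all of its oversampling exponent is caused by the method.

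Our results are asymptotic in $m$, and the lower bounds concern the worst function near the search space. They do not exclude better behavior on a fixed smoothness class, and theorem 2.2 does not address truncated solutions or penalties other than the $L_2$ norm. The behavior exactly at the thresholds remains open. Finally, the test functions in lemma 6 come from a convex program which does not involve the data, but we do not know whether they can be evaluated as cheaply as a prewavelet basis.
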